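# The Exact Separation Threshold for Finding k in a Latent k-Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Latent $k$-Polytope (LkP) model, data points are adversarial perturbations of points in an unknown polytope with $k$ vertices. Let each vertex be at distance at least $\Delta$ from the convex hull of the others, and within $\eta$ of the average of some $\delta$ fraction of the latent points. Let $\sigma$ be the normalized spectral norm of the perturbation. We show that these parameters and the data determine $k$ whenever
$$\Delta>4\sqrt2\,\sigma/\sqrt\delta+4\eta ,$$
and that neither constant can be lowered. For any fixed relative margin above this threshold, we find $k$ from $n$ data points in time $n^{O(\log 2k)}$ and give a polynomial time approximation scheme. Above ten times the threshold, we find $k$ exactly in polynomial time. Finally, when only the data and $\delta$ are given, we weaken the requirement $\sigma=O(\delta^3\rho_0)$ of Bhattacharyya, Kannan and Kumar to $\sigma=O(\delta^2\rho_0)$, where $\rho_0$ is the least norm of a vertex. The exponent 2 is optimal.

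## 1. Introduction

Mixture models, topic models and mixed membership block models all describe an observation as a noisy convex combination of $k$ hidden vectors. The LkP model (Bhattacharyya & Kannan, 2020) retains this geometry and replaces the stochastic assumptions by a bound on the spectral norm of the noise.

Bhattacharyya, Kannan and Kumar (2021), henceforth BKK, asked when $k$ can be inferred from the data. Their Theorem 1 identifies $k$ with the Interpolative Convex Rank (ICR) of a smoothed data matrix, provided that
$$\Delta\ge\max(252\,\sigma/\sqrt\delta,\ 210\,\eta).$$
That matrix has exponentially many columns. Their Theorem 9 gives a polynomial time algorithm, but it needs linearly independent, non-negative vertices and noise that is polynomially smaller in $\delta$.

This paper determines how much separation is needed and gives an algorithm that works down to that limit. Two observations are central. (i) Start at a vertex, rewrite it using any other explanation of the data, and rewrite the result in terms of the original vertices. Above the threshold, more than half of the weight returns to the starting vertex. (ii) This property forces two explanations to have equal size, through a trace identity of logarithmic degree. The identity remains valid in a convex relaxation, so we can count the vertices without locating them.

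**Contributions:**

- We prove that ICR equals $k$ when $\Delta>4\sqrt2\sigma/\sqrt\delta+4\eta$. If either constant is lowered, no procedure can determine $k$ (Theorem 1).
- We give a deterministic algorithm that reaches this threshold in quasi-polynomial time, and a polynomial time approximation scheme. A variant finds $k$ in polynomial time at ten times the threshold, which covers all instances of Theorem 1 of BKK (Theorem 6).
- We find the optimal noise exponent in Theorem 9 of BKK, where the noise level is unknown. This applies to the inner dimension in non-negative matrix factorization (Theorem 12).

## 2. Preliminaries and Problem Definition

**Notation:** For a matrix $F$, we write $F_{\cdot,j}$ for column $j$, $F_{\cdot,S}$ for the average of the columns in $S$, and $\mathsf{CH}(F)$ for the convex hull of the columns. The spectral norm is $\|F\|$. The largest absolute column sum is $\|F\|_1$, and it bounds the modulus of every eigenvalue of a square $F$. Euclidean length and distance are $|\cdot|$ and $d(\cdot,\cdot)$. A vector is *stochastic* if it is non-negative and sums to 1. A matrix is stochastic if all its columns are. Throughout, $m=\delta n$ is a positive integer.

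### 2.1. Review of LkP and problem statement

**Definition 1.** A matrix $A\in\mathbb R^{d\times n}$ is a *$(\delta,\sigma,\eta,\Delta)$-instance with $k$ vertices* if there are $M\in\mathbb R^{d\times k}$ and a stochastic $W\in\mathbb R^{k\times n}$ such that $P=MW$ satisfies the following.

- **Separation:** $d(M_{\cdot,\ell},\mathsf{CH}(\{M_{\cdot,\ell'}:\ell'\ne\ell\}))\ge\Delta$ for every $\ell\in[k]$.
- **Proximity:** for every $\ell$ there is $S_\ell\subseteq[n]$ of size $m$ with $|M_{\cdot,\ell}-P_{\cdot,S_\ell}|\le\eta$.
- **Spectrally Bounded Perturbations:** $\|A-P\|\le\sigma\sqrt n$.

These are the assumptions of Theorem 1 of BKK, with the parameters left free. The polytope $K=\mathsf{CH}(M)$ need not be a simplex, and its diameter is unrestricted. Put
$$E=A-P,\qquad \tau=\sigma/\sqrt\delta,\qquad \varepsilon_0=\sqrt2\,\tau+\eta .$$
Then $\|E\|\le\tau\sqrt m$, and our threshold reads $\Delta>4\varepsilon_0$.

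The problem is to find $k$ from $A$. Theorems 1 and 6 also use the scale of the instance, as does Theorem 1 of BKK. In Theorem 12, only $A$ and $\delta$ are given.

### 2.2. Related literature

The closest work after BKK is (Bhattacharyya, Kannan & Kumar, 2023). It takes $k$ as input and learns the vertices under convex hull separation. With $\alpha=\Delta/\mathrm{diam}(K)$, it needs $\Delta=\Omega(\sqrt k\,\tau/\alpha)$ and uses $k^{\mathrm{poly}(1/\alpha)}$ random probes.

In clustering, the number of components has been found under a condition that excludes tight sub-clusters (Bhattacharyya, Kannan & Kumar, 2022). It has also been found for nearly uniform mixtures, at a separation optimal up to an unspecified constant (Diakonikolas et al., 2023). Yan, Sarkar and Cheng (2017) obtain the number of blocks in a block model from the trace of a semidefinite solution.

Convex programs based on $A\approx AX$ are well established in separable non-negative matrix factorization (Bittorf et al., 2012), and some detect the rank (Gillis & Luce, 2014; Pan et al., 2025). The observation that separation forces a vertex to place large weight on itself appears in that literature (Gillis, 2013) and in the lower bound of BKK.

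We use several other standard tools. These are the lifting of Sherali and Adams (1990), the practice of transferring a low degree proof to a relaxation (Barak, Kelner & Steurer, 2014), and doubly non-negative relaxations (Peng & Wei, 2007). Identity (3) below is the finite dimensional case of a classical trace formula for the index (Hörmander, 1985, §19.1).

## 3. Finding the number of vertices from data: the exact threshold

We recall two definitions from BKK. The *subset smoothed matrix* $\widetilde A$ has a column $A_{\cdot,S}$ for each $S\subseteq[n]$ of size $m$. The quantity $\mathtt{ICR}(\varepsilon,\widetilde A)$ is the least number of columns of $\widetilde A$ whose convex hull is within Hausdorff distance $\varepsilon$ of $\mathsf{CH}(\widetilde A)$.

**Theorem 1.**

*(a) Let $A$ be a $(\delta,\sigma,\eta,\Delta)$-instance with $k$ vertices, and let $\Delta>4\varepsilon_0$. Then $\mathtt{ICR}(\varepsilon,\widetilde A)=k$ for every $\varepsilon$ in the non-empty interval $[\varepsilon_0,\ \Delta/2-\varepsilon_0)$.*

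*(b) Let $\delta\le1/5$, and suppose that $\eta=0$ or $\sigma=0$. For every $0<\Delta<4\varepsilon_0$, some matrix is a $(\delta,\sigma,\eta,\Delta)$-instance both with 3 vertices and with 4 vertices.*

*Proof.* Part (a) combines Lemmas 3 and 5. Part (b) is proved in Section 3.3. ☐

**Remarks:** Taking $\Delta=7\rho$, $\eta=\rho/30$, $\tau=\rho/36$ and $\varepsilon=\rho/3$ recovers Theorem 1 of BKK. The sharp constant comes from estimating the noise in a difference of two averages in a single step, which costs $\sqrt2\tau$. The lower bound on ICR then becomes a statement about the rank of a diagonally dominant matrix.

### 3.1. Upper Bound Proof

Let $\mathcal C$ be the convex set of stochastic vectors in $\mathbb R^n$ with all entries at most $1/m$. Let $x_\ell=\mathbf 1_{S_\ell}/m\in\mathcal C$, and let $Y^*$ be the $n\times k$ matrix with columns $x_1,\dots,x_k$. Proximity says that every column of $M-PY^*$ has length at most $\eta$.

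**Claim 2.** *For $x,y\in\mathcal C$ we have $|x|^2\le1/m$, $|Ex|\le\tau$ and $|E(x-y)|\le\sqrt2\tau$.*

*Proof.* First, $|x|^2\le(\max_jx_j)\sum_jx_j\le1/m$. Since $x\cdot y\ge0$, we also get $|x-y|^2\le2/m$. Now use $\|E\|\le\tau\sqrt m$. ☐

Put $X^*=Y^*W$. Its columns lie in $\mathcal C$, and $P=MW$ gives
$$A-AX^*=E(I-X^*)+(M-PY^*)W. \tag{1}$$

**Lemma 3.** *If $\varepsilon\ge\varepsilon_0$, then $\mathtt{ICR}(\varepsilon,\widetilde A)\le k$.*

*Proof.* Every point of $\mathsf{CH}(\widetilde A)$ is $Ax$ for some $x\in\mathcal C$. By (1) and Claim 2, $|Ax-AX^*x|\le\sqrt2\tau+\eta$. The point $AX^*x=(AY^*)(Wx)$ is a convex combination of the $k$ columns $A_{\cdot,S_\ell}$ of $\widetilde A$. ☐

### 3.2. Lower Bound Proof

**Claim 4.** *For every $y\in\mathcal C$ and $\ell\in[k]$,*
$$1-(Wy)_\ell\ \le\ \frac{\varepsilon_0+|A(x_\ell-y)|}{\Delta}.$$

*Proof.* Let $w=Wy$. We may assume $w_\ell<1$. Then $M_{\cdot,\ell}-Mw=(1-w_\ell)(M_{\cdot,\ell}-z)$, where $z$ is in the convex hull of the other vertices. So this vector has length at least $(1-w_\ell)\Delta$. On the other hand,
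$$M_{\cdot,\ell}-Mw=(M_{\cdot,\ell}-Px_\ell)-E(x_\ell-y)+A(x_\ell-y).$$
The first two terms have lengths at most $\eta$ and $\sqrt2\tau$. ☐

If a square stochastic matrix $R$ has all diagonal entries at least $1-\lambda$, then
$$\|I-R\|_1\le2\lambda. \tag{2}$$
In particular, $R$ is invertible when $\lambda<1/2$.

**Lemma 5.** *If $\varepsilon<\Delta/2-\varepsilon_0$, then $\mathtt{ICR}(\varepsilon,\widetilde A)\ge k$.*

*Proof.* Take $h$ columns of $\widetilde A$ whose hull is within $\varepsilon$ of $\mathsf{CH}(\widetilde A)$. Write them as $AY$, where $Y$ is $n\times h$ with columns in $\mathcal C$. There is a stochastic $h\times k$ matrix $H$ with $|A(x_\ell-YH_{\cdot,\ell})|\le\varepsilon$ for all $\ell$. By Claim 4, every diagonal entry of the stochastic $k\times k$ matrix $WYH$ exceeds $1/2$. This matrix therefore has rank $k$, and so $h\ge k$. ☐

### 3.3. Sharpness of both constants

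We prove Theorem 1(b). Divide $[n]$ into five groups, the first four of size $m$ and the last of size at least $m$. Columns in the same group will be equal. The parameter $R$ below tends to infinity.

**The case $\eta=0$.** By scaling, take $\tau=1/2$, so that $4\varepsilon_0=2\sqrt2$. In $\mathbb R^3$ put
$$a_1=(2,-2,-1),\quad a_2=(-2,2,-1),\quad c_1=(1,-2,-1),\quad c_2=(-2,1,-1).$$
Let $K=\mathsf{CH}(a_1,a_2,Rc_1,Rc_2)$ and $K'=\mathsf{CH}(0,Rc_1,Rc_2)$. Choose the latent points as follows.

| Group | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $P$, in $K$ | $a_1$ | $a_2$ | $(a_1+a_2)/2$ | $Rc_1$ | $Rc_2$ |
| $P'$, in $K'$ | $c_1$ | $c_2$ | $0$ | $Rc_1$ | $Rc_2$ |
| $P-P'$ | $e_1$ | $e_2$ | $-e_3$ | $0$ | $0$ |

Both satisfy Proximity with $\eta=0$. The rows of $P-P'$ are orthogonal and have length $\sqrt m$. Hence $A=(P+P')/2$ is at spectral distance $\tau\sqrt m$ from each of $P$ and $P'$.

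It remains to check Separation. The triangle $K'$ is $R$ times a fixed non-degenerate triangle, so its separation tends to infinity.

In $K$, the hull of $a_1,a_2,Rc_2$ is within distance 3 of the line spanned by $c_2$. Its distance from $Rc_1$ therefore tends to infinity. For $a_1$, use $v=(1,0,1+3/R)$:
$$v\cdot(a_1-a_2)=4,\qquad v\cdot(a_1-Rc_1)=4-\tfrac3R,\qquad v\cdot(a_1-Rc_2)=3R+4-\tfrac3R .$$
So $a_1$ is at distance at least $(4-3/R)/|v|$ from the hull of the other vertices, and this bound tends to $2\sqrt2$. Swapping the first two coordinates handles $a_2$ and $Rc_2$.

**The case $\sigma=0$.** By scaling, take $\eta=1$. In $\mathbb R^2$ let $f_\pm=(\pm R^2,1-2R)$. Place the five groups of $A=P$ at $(0,0)$, $(\pm R,-1)$ and $f_\pm$. All five points lie in both
$$K=\mathsf{CH}\big((R,0),(-R,0),f_+,f_-\big)\quad\text{and}\quad K'=\mathsf{CH}\big((0,1),f_+,f_-\big).$$
Every vertex of either polygon is within distance 1 of a group.

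In both polygons, $f_\pm$ have separation at least $R^2-R$. In $K'$, the vertex $(0,1)$ has separation $2R$. The line through $(-R,0)$ and $f_+$ has slope $-s$, where $s=(2R-1)/(R^2+R)$. The point $f_-$ lies below this line. The point $(R,0)$ lies above it, at distance $2Rs/\sqrt{1+s^2}$, which tends to 4. The vertex $(-R,0)$ is symmetric.

In both cases, any given $\Delta<4\varepsilon_0$ is attained for large $R$. ☐

**Remark:** Even far above the threshold, the data need not determine the *locations* of the vertices. Take $\eta=0$ and two triangles with base $(\pm R,0)$ and apexes $(0,\Delta)$ and $(a,\Delta)$, where $a=R\tau/\Delta$. Lowering either apex by $\tau$ puts it inside the other triangle. Place a group at each apex, with the lowered point as its latent point in the other triangle, and place the remaining groups at the base vertices. As above, $A=(P+P')/2$ fits both triangles. Yet $a\to\infty$ as $R\to\infty$.

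## 4. Algorithms for finding the number of vertices

In this section the input consists of $A$, $\delta$, $\Delta$ and a positive $\varepsilon\ge\varepsilon_0$. Put
$$\beta=\varepsilon/\Delta,\qquad\theta=4\beta.$$
For $\varepsilon=\varepsilon_0$, the threshold of Theorem 1 is the condition $\theta<1$.

We first need a computable substitute for $\max_{x\in\mathcal C}|Fx|$. Let $\mathcal Z$ be the set of positive semidefinite $n\times n$ matrices $Z$ with non-negative entries summing to 1 and with $\operatorname{tr}Z\le1/m$. Define
$$\nu(F)=\max_{Z\in\mathcal Z}\sqrt{\operatorname{tr}(FZF^T)}.$$
This is a maximum of the Frobenius norms of $FZ^{1/2}$, so it is a seminorm. For $s\in\{1,2\}$, define the convex set
$$\mathcal X_s=\{X\in\mathbb R^{n\times n}:\ \text{every column of }X\text{ is in }\mathcal C,\ \ \nu(A-AX)\le s\varepsilon\}.$$

Next we relax the search for the factorization $X^*=Y^*W$. Let $Y$ and $B$ be matrices of variables, of dimensions $n\times h$ and $h\times n$. We identify two polynomials if they agree whenever all column sums of $Y$ and $B$ equal 1. Linear functionals act on matrices entry by entry.

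**Definition 2.** A *pseudo-factorization of size $h$ and degree $D$* is a linear functional $L$ on polynomials of degree at most $D$ with the following properties.

- **(P0)** $L(1)=1$, and $L(q)\ge0$ for every monomial $q$.
- **(P1)** $L(q\,YB)\in L(q)\,\mathcal X_1$ for every monomial $q$ of degree at most $D-2$.
- **(P2)** $L\big(q\,(BXY)_{ii}\big)\ge(1-(s+1)\beta)\,L(q)$ for every such $q$, every $i\in[h]$, $s\in\{1,2\}$ and $X\in\mathcal X_s$.

This is a convex feasibility problem in at most $(2nh+1)^D$ unknowns. For $h\le n$, the ellipsoid method solves it to the accuracy we need in time $n^{O(D)}$ (see Appendix A). Here and below, running times omit a factor polynomial in the input length.

> **Algorithm 1** (finding $k$ down to the threshold)
>
> For $h=1,2,\dots$:
> 1. Let $t$ be the least positive integer with $(2h+1)\theta^t<1$.
> 2. If there is a pseudo-factorization of size $h$ and degree $2t$, output $h$ and stop.

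> **Algorithm 2** (finding $k$ in polynomial time)
>
> 1. Try $h=1,2,\dots$ until a pseudo-factorization $L$ of size $h$ and degree 6 is found.
> 2. Output the number of eigenvalues of $L(YB)$ with real part greater than $1/2$, counted with algebraic multiplicity.

**Theorem 6.** *Let $A$ be a $(\delta,\sigma,\eta,\Delta)$-instance with $k$ vertices. Suppose $\varepsilon\ge\varepsilon_0$ and $0<\theta=4\varepsilon/\Delta<1$.*

*(a) Algorithm 1 outputs $k$ in time $n^{O(1+\log(2k+1)/\log(1/\theta))}$.*

*(b) For any $\zeta\in(0,1)$, an integer in $[(1-\zeta)k,\ k]$ can be found in time $n^{O(1+\log(2/\zeta)/\log(1/\theta))}$.*

*(c) If $\theta<1/10$, Algorithm 2 outputs $k$ in polynomial time.*

Under the hypotheses of Theorem 1 of BKK we may take $\varepsilon=\rho/10$ and $\Delta=7\rho$, so part (c) applies.

### 4.1. Proof of Theorem 6

We first show that the true factorization is feasible. We then develop rules for estimating products of matrices inside the relaxation, and apply them to each algorithm.

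**Claim 7.** *For every matrix $F$ with $n$ columns and every $x\in\mathcal C$,*
$$|Fx|\le\nu(F)\le\max_j|F_{\cdot,j}|.$$
*If the columns of $X\in\mathbb R^{n\times n}$ lie in $\mathcal C$, then $\nu(E(I-X))\le\sqrt2\tau$.*

*Proof.* The first inequality holds because $xx^T\in\mathcal Z$. The second holds because $\operatorname{tr}(FZF^T)=\sum_{i,j}Z_{ij}\,F_{\cdot,i}\cdot F_{\cdot,j}$ is an average of inner products of columns.

For the last statement, let $Z\in\mathcal Z$ and $Q=(I-X)Z(I-X)^T\succeq0$. We have $\operatorname{tr}(XZ)\ge0$. The second inequality and Claim 2 give $\operatorname{tr}(XZX^T)\le1/m$. Hence
$$\operatorname{tr}Q=\operatorname{tr}Z-2\operatorname{tr}(XZ)+\operatorname{tr}(XZX^T)\le2/m.$$
Therefore $\operatorname{tr}(EQE^T)\le\|E\|^2\operatorname{tr}Q\le2\tau^2$. ☐

Thus $\nu$ preserves the constant $\sqrt2$ of Claim 2. This is what allows the algorithm to reach the exact threshold.

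**Lemma 8.** *(i) $X^*\in\mathcal X_1$. (ii) If $X,X'\in\mathcal X_1$, then $XX'\in\mathcal X_2$. (iii) If $X\in\mathcal X_s$, then $(WXY^*)_{\ell\ell}\ge1-(s+1)\beta$ for all $\ell$.*

*Proof.* (i) Apply Claim 7 to the two terms of (1). This gives $\nu(A-AX^*)\le\sqrt2\tau+\eta\le\varepsilon$.

(ii) The columns of $XX'$ lie in $\mathcal C$ by convexity. Write $A-AXX'=(A-AX')+(A-AX)X'$. By Claim 7, every column of the last term has length at most $\varepsilon$, and so its seminorm is at most $\varepsilon$.

(iii) Apply Claim 4 with $y=Xx_\ell\in\mathcal C$. Claim 7 gives $|A(x_\ell-y)|\le s\varepsilon$. ☐

By (i) and (iii), evaluation at $(Y,B)=(Y^*,W)$ is a pseudo-factorization of size $k$ and of every degree. Call it $L^*$. Both algorithms therefore stop at some $h\le k$. Also, Claim 4 with $y=x_\ell$ and (2) give $\|I-WY^*\|_1\le2\beta<1/2$. In particular $WY^*$ is invertible, and $k\le n$.

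**Estimates inside the relaxation.** Let $L_0,L_1,\dots$ be finitely many pseudo-factorizations of degree $D$, possibly of different sizes. Give $L_a$ its own block of variables $(Y_a,B_a)$. Let $\mathbf L$ be their tensor product, so that
$$\mathbf L\Big(\prod_aq_a\Big)=\prod_aL_a(q_a)$$
when $q_a$ is a polynomial of degree at most $D$ in block $a$. This functional respects the identifications made in each block.

Let $e=(e_a)$ be a list of degrees, each at most $D$. We say that a matrix $F$ of polynomials has *weight $c$ at degree $e$* if $F=F'-F''$, where:

- the entries of $F'$ and $F''$ are non-negative combinations of monomials of degree at most $e_a$ in each block $a$;
- $\mathbf L\big(q\sum_i(F'+F'')_{ij}\big)\le c\,\mathbf L(q)$ for every column $j$ and every monomial $q$ of degree at most $D-e_a$ in each block $a$.

**Lemma 9.**

*(i) If $F$ has weight $c$, then $\|\mathbf L(F)\|_1\le c$.*

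*(ii) In a sum or difference, weights add and degrees are replaced by their maximum. In a product, weights multiply and degrees add, provided that no degree exceeds $D$.*

*(iii) $Y_a$ and $B_a$ have weight 1 at degree 1 in block $a$. A constant stochastic matrix has weight 1 at degree 0.*

*(iv) Let $a\ne b$ and let $X\in\mathcal X_1$ be constant. Then $I-B_aY_bB_bY_a$ has weight $4\beta$, and $I-B_aY_bB_bXY_a$ has weight $6\beta$. Both hold at degree 2 in blocks $a$ and $b$.*

*Blocks that are not mentioned have degree 0.*

*Proof.* (i) By (P0), $|\mathbf L(F_{ij})|\le\mathbf L((F'+F'')_{ij})$. Sum over $i$ and take $q=1$.

(ii) Sums and differences are immediate. Let $F$ and $G$ have weights $c$ and $c'$, and write
$$FG=(F'G'+F''G'')-(F'G''+F''G').$$
The two brackets add up to $\hat F\hat G$, where $\hat F=F'+F''$ and $\hat G=G'+G''$. Let $q$ be a monomial of the degree allowed for the product. Then each $q\hat G_{lj}$ is a non-negative combination of monomials of the degree allowed for $F$. Hence
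$$\mathbf L\Big(q\sum_i(\hat F\hat G)_{ij}\Big)=\sum_l\mathbf L\Big(q\hat G_{lj}\sum_i\hat F_{il}\Big)\le c\,\mathbf L\Big(q\sum_l\hat G_{lj}\Big)\le cc'\,\mathbf L(q).$$

(iii) Take $F''=0$. The column sums are identically 1.

(iv) Let $R$ be $B_aY_bB_bY_a$ or $B_aY_bB_bXY_a$, and let $s=1$ or $s=2$ respectively. The entries of $R$ have non-negative coefficients, and its column sums are identically 1. Let $F''$ be the off-diagonal part of $R$, and let $F'$ be diagonal with $F'_{jj}=\sum_{i\ne j}R_{ij}$. Then $I-R=F'-F''$, and column $j$ of $F'+F''$ sums to $2(1-R_{jj})$.

Let $q=\prod_uq_u$ be a monomial of the allowed degree. By (P1), $L_b(q_bY_bB_b)=L_b(q_b)X_b$ for some $X_b\in\mathcal X_1$. Put $\hat X=X_b$ if $s=1$, and $\hat X=X_bX$ if $s=2$. Then $\hat X\in\mathcal X_s$ by Lemma 8(ii). Property (P2) for $L_a$ now gives
$$\mathbf L\big(q(1-R_{jj})\big)=L_a\big(q_a(1-(B_a\hat XY_a)_{jj})\big)\prod_{u\ne a}L_u(q_u)\le(s+1)\beta\,\mathbf L(q).$$
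So the weight is $2(s+1)\beta$. ☐

**Analysis of Algorithm 1.** The next lemma replaces the rank argument of Lemma 5.

**Lemma 10.** *If two pseudo-factorizations of degree $2t$ have sizes $h$ and $h'$, then*
$$|h-h'|\le\theta^t(h+h').$$

*Proof.* Call them $L_0$ and $L_1$, and put $H=B_0Y_1$ and $G=B_1Y_0$. For every $j\ge1$, we have $\operatorname{tr}(HG)^j=\operatorname{tr}(GH)^j$ as polynomials. The binomial theorem therefore gives
$$h-h'=\operatorname{tr}(I_h-HG)^t-\operatorname{tr}(I_{h'}-GH)^t. \tag{3}$$
By Lemma 9(iv), both $I_h-HG$ and $I_{h'}-GH$ have weight $4\beta=\theta$ at degree 2 in each block. Their $t$-th powers have weight $\theta^t$ at degree $2t$. Apply $\mathbf L$ to (3). By Lemma 9(i), the two terms on the right become numbers of absolute value at most $h\theta^t$ and $h'\theta^t$. ☐

Suppose that Algorithm 1 stops at some $h<k$. Comparing its pseudo-factorization with $L^*$ gives
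$$k-h\le\theta^t(h+k)<\frac{h+k}{2h+1}.$$
But $(k-h)(2h+1)\ge(k-h)+2h=h+k$, a contradiction. This proves part (a).

For part (b), run Algorithm 1 with $t$ fixed at the least positive integer satisfying $\theta^t<\zeta/2$. The output $h\le k$ satisfies $k-h\le2k\theta^t\le\zeta k$.

**Analysis of Algorithm 2.** At degree 6 the size of $L$ may differ from $k$. We show that the spectrum of $L(YB)$ still determines $k$.

**Lemma 11.** *Let $L$ be a pseudo-factorization of degree 6. Let $X=(1-\alpha)L(YB)+\alpha X^*$, where $\alpha\in[0,1]$. Every eigenvalue $z$ of $X$ satisfies $|z(1-z)|\le10\beta$.*

*Proof.* By (P1) and convexity, $X\in\mathcal X_1$. Consider
$$T_t=X(I-X)X(I-X)\cdots(I-X)X,$$
with $t$ factors $I-X$. Leave those factors unchanged, and expand each of the other $t+1$ factors as $(1-\alpha)L(YB)+\alpha L^*(YB)$. This expresses $T_t$ as a convex combination of matrices
$$\mathbf L(Y_0F_1F_2\cdots F_tB_t),\qquad F_a=B_{a-1}(I-X)Y_a, \tag{4}$$
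where each of $L_0,\dots,L_t$ is $L$ or $L^*$.

Fix $a$, and put $U=B_{a-1}Y_a$, $V=B_{a-1}XY_a$ and $G=B_aY_{a-1}$. Then
$$F_a=U-V=U(I-GV)-(I-UG)V .$$
By Lemma 9, $U$ and $V$ have weight 1, $I-GV$ has weight $6\beta$, and $I-UG$ has weight $4\beta$. So $F_a$ has weight $10\beta$ at degree 3 in blocks $a-1$ and $a$.

Each block occurs in only two factors of the product in (4). That product therefore has weight $(10\beta)^t$ at degree at most 6 in each block, however large $t$ is. It follows that $\|T_t\|_1\le(10\beta)^t$.

The number $z\,(z(1-z))^t$ is an eigenvalue of $T_t$. For $z\neq0$, take $t$-th roots and let $t\to\infty$. For $z=0$ there is nothing to prove. ☐

Now let $\theta<1/10$, so that $10\beta<1/4$. On the line $\operatorname{Re}z=1/2$ we have $z(1-z)=|z|^2\ge1/4$. By Lemma 11, no eigenvalue meets this line as $\alpha$ moves from 0 to 1. Eigenvalues vary continuously, so $L(YB)$ and $X^*$ have equally many to the right of the line.

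The non-zero eigenvalues of $X^*=Y^*W$ are those of $WY^*$, with the same multiplicities. All $k$ eigenvalues of $WY^*$ are within $2\beta<1/2$ of 1. The count is therefore $k$. It can be computed in polynomial time from the characteristic polynomial by the Routh–Hurwitz method. This proves part (c) and completes the proof of Theorem 6. ☐

### 4.2. Finding the inner dimension without knowledge of the noise level

When $M$ is non-negative, $A=MW+E$ is an approximate non-negative matrix factorization with inner dimension $k$. Let $\rho_0=\min_\ell|M_{\cdot,\ell}|>0$. Theorem 9 of BKK finds $k$ from $A$ and $\delta$ alone. It assumes $\sigma\le\delta^3\rho_0/20$ together with the following conditions.

- **(N1)** $M$ is non-negative.
- **(N2)** Each $M_{\cdot,\ell}$ is at distance at least $\delta|M_{\cdot,\ell}|$ from the linear span of the other vertices.
- **(N3)** Each vertex has at least $m$ latent points within distance $4\tau$.

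**Theorem 12.** *There is a polynomial time algorithm that receives only $A$ and $\delta$, and outputs $k$ in each of the following cases.*

*(a) $A$ is a $(\delta,\sigma,4\tau,\delta r)$-instance, where $r=d(0,K)>0$, and $\sigma\le\delta^{3/2}r/250$.*

*(b) Conditions (N1)–(N3) hold, and $\sigma\le\delta^2\rho_0/250$.*

*Moreover, let $1/\delta\ge3$ be an integer. If the bound in (b) is relaxed to $\sigma\le2\delta^2\rho_0$, then $A$ and $\delta$ do not determine $k$.*

Case (a) needs neither non-negativity nor linear independence. Case (b) admits $2/(25\delta)$ times the noise allowed by BKK.

*Proof.* (a) Following BKK, estimate the scale by the convex program $\mathsf{opt}=\min_{x\in\mathcal C}|Ax|$. Claim 2 gives $\mathsf{opt}\ge r-\tau$. If $Mw$ is the point of $K$ nearest the origin, the choice $x=Y^*w$ gives $\mathsf{opt}\le r+5\tau$. Since $\tau\le\delta r/250$,
$$0.99\,r\le\mathsf{opt}\le1.03\,r.$$
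These bounds remain true if $\mathsf{opt}$ is computed with relative error $1/200$.

Run Algorithm 2 with $\varepsilon=\delta\,\mathsf{opt}/45$ and $\Delta=\delta\,\mathsf{opt}/1.03$. Then $\Delta\le\delta r$ is a valid separation, and
$$\varepsilon\ge0.022\,\delta r>(4+\sqrt2)\,\delta r/250\ge\varepsilon_0,\qquad\theta=4.12/45<1/10 .$$
Theorem 6(c) applies.

(b) By (N2), Separation holds with $\delta\rho_0\ge\delta r$. By (N3), Proximity holds with $\eta=4\tau$. Since $8\tau<\delta\rho_0$, the groups in (N3) are disjoint, and so $k\le1/\delta$. For stochastic $w$, (N1) gives
$$|Mw|^2\ge\sum_\ell w_\ell^2|M_{\cdot,\ell}|^2\ge\rho_0^2/k\ge\delta\rho_0^2 .$$
Hence $r\ge\sqrt\delta\rho_0$, and we are in case (a).

For the last statement, write $\delta=1/(p+1)$ with $p\ge2$. In $\mathbb R^{p+1}$ put
$$a=p^{-3/2},\qquad z=\frac1p\sum_{\ell\le p}e_\ell+a\,e_{p+1}.$$
Let $A$ consist of $m$ copies of each of $e_1,\dots,e_p,z$. We give two explanations of $A$. Conditions (N1) and (N3) are immediate for both.

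*With $p+1$ vertices.* Take the vertices $e_1,\dots,e_p,z$ and $P=A$, so that $\sigma=0$. The distance of $z$ from the span of the others is $a$, and $|z|=a\sqrt{p^2+1}\le a/\delta$. The distance of $e_\ell$ from the span of the others equals the distance of $(1,0)$ from the line spanned by $(1/p,a)$. This is $1/\sqrt{p+1}\ge\delta$. So (N2) holds.

*With $p$ vertices.* Take the vertices $e_1,\dots,e_p$, and give the copies of $z$ the latent point $z-ae_{p+1}$. Then (N2) holds, $\rho_0=1$, and
$$\sigma=a\sqrt\delta=(1+1/p)^{3/2}\delta^2\le2\delta^2 .$$
Both explanations meet the relaxed hypotheses. ☐

## 5. Conclusions

The number of vertices of a latent polytope is determined once $\Delta>4\sqrt2\sigma/\sqrt\delta+4\eta$, and a convex relaxation of logarithmic degree finds it. Two questions remain open. For fixed $\theta\in[1/10,1)$, our exact algorithm is quasi-polynomial, and we do not know whether polynomial time is possible there. Also, the threshold is exact when either of its two terms vanishes. When both are positive, our results place it between the larger term and their sum.

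## A. Solving the relaxation of Section 4

Assume that the input is rational. If $m=n$, all the $x_\ell$ coincide, and the invertibility of $WY^*$ gives $k=1$. So let $m<n$.

We use two consequences of the ellipsoid method (Grötschel, Lovász & Schrijver, 1988, Chapters 4 and 6).

1. A linear function can be optimized to accuracy $2^{-b}$ over a convex body with a weak separation oracle and known inner and outer radii. The time is polynomial in $b$ and the input length.
2. Suppose an oracle either accepts a rational point or returns a violated linear inequality, whose bit length has a fixed polynomial bound. Then polynomially many calls yield either an accepted point or an inconsistent set of returned inequalities.

The unknowns are the values $L(q)$ on monomials. The identification of polynomials amounts to the linear equations $L(q\cdot(g-1))=0$, where $g$ is a column sum and $\deg q<D$. These equations and (P0) are tested exactly. They imply $0\le L(qq')\le L(q)\le1$ for monomials $q,q'$ with $\deg(qq')\le D$. Thus (P1) and (P2) hold automatically when $L(q)=0$.

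When $L(q)>0$, divide by it. Then (P1) asks whether a bounded matrix lies in $\mathcal X_1$. This involves linear inequalities and one evaluation of $\nu$, which is a semidefinite program. An approximately optimal $Z$ also supplies an approximate subgradient of $\nu$, and hence a weak separation oracle for $\mathcal X_s$. Condition (P2) asks for the minimum over $\mathcal X_s$ of a linear function with bounded coefficients.

To absorb numerical error, choose rationals $\varepsilon<\varepsilon'<\varepsilon''$. Define the sets $\mathcal X_s$ using $\varepsilon'$, and use $\beta=\varepsilon''/\Delta$. Within their affine hulls, $\mathcal Z$ and these sets $\mathcal X_s$ contain balls whose radii have polynomial bit length. For $\mathcal Z$ this follows from $m<n$. For $\mathcal X_s$ it follows from $\nu(A-AX^*)\le\varepsilon<\varepsilon'$.

By the proof of Lemma 8, $L^*$ now satisfies the $\nu$ constraint in (P1) with margin $\varepsilon'-\varepsilon$. It satisfies (P2) with margin at least $(\varepsilon''-\varepsilon')/\Delta$. Use the first fact to run the tests with error much smaller than these margins. Each test then either confirms its condition, or returns a violated linear inequality that is valid for $L^*$ when $h=k$. The margins allow its coefficients to be rounded to polynomial bit length.

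By the second fact, in time $n^{O(D)}$ we either obtain a pseudo-factorization for the new parameters or report failure. Failure is impossible when $h=k$. Lemmas 8–11 hold for the new parameters with the same proofs, and $\theta$ becomes $4\varepsilon''/\Delta$. The conditions used in Theorem 6 are $(2h+1)\theta^t<1$, $\theta^t<\zeta/2$ and $\theta<1/10$. All are strict, so each is preserved by a choice of $\varepsilon''$ of polynomial bit length.
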